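\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Zc}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}

\begin{document}
\sloppy

\title{Private Information Retrieval from Randomly Placed Sub-Messages: A Staircase Law for the Asymptotic Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In storage constrained private information retrieval (SC-PIR), $K$ messages are stored uncoded on $N$ non-colluding databases, with $t$ copies of each bit. Woolsey, Chen and Ji showed that $N$ sub-messages per message suffice to reach the capacity, which tends to $1-1/t$ as $K$ grows. They asked what random placements of finitely many sub-messages can achieve. We study this question when each of the $F$ sub-messages of every message is stored on an independently drawn set of $t$ databases. Let the sets be uniform, let $t\ge2$ be fixed, and let $N,K\to\infty$ with $\ln K=N^{o(1)}$. If $F=N^{\gamma+o(1)}$ for a non-integer $\gamma>1$, we prove that the capacity converges in probability to $1-1/\min\{t,\lfloor\gamma\rfloor\}$. We extend this to every distribution of the storage sets in which each set contains a frequently drawn pair of databases. For $K$ large in terms of $t$, the capacity then lies, up to a small expected error, between the values of one explicit function at two multiples of $F$ that depend only on $t$, $K$ and the error. Our upper bounds cover nonlinear schemes. Finally, for $2\le t<N$ and large $K$, a placement that spreads the library evenly over all sets of $t$ databases needs $F>\binom Nt/14$ to reach the SC-PIR capacity. Without coordination between the messages, PIR therefore meets coded caching after all.
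\end{abstract}

\section{Introduction}
Private information retrieval (PIR) \cite{chor} lets a user read one of $K$ messages from $N$ databases while hiding its index from each of them. The rate is the message size divided by the download. Sun and Jafar \cite{sun} found the best rate for Full Storage PIR (FS-PIR), in which every database holds the whole library. Attia, Kumar and Tandon \cite{attia} considered Storage Constrained PIR (SC-PIR), in which a database holds an uncoded fraction $\mu=t/N$ of it. For integer $t$ the capacity is
\begin{equation}
\left(1+\frac1t+\cdots+\frac1{t^{K-1}}\right)^{-1}>1-\frac1t. \label{eq:sc}
\end{equation}
Their placement, taken from coded caching \cite{man}, cuts each message into $\binom Nt$ sub-messages. Woolsey, Chen and Ji \cite{woolsey} obtained the same rate with at most $N$ sub-messages, by running one FS-PIR scheme on each of a few groups of databases. Zhu \emph{et al.} \cite{zhu} reduced the sub-packetization further.

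These designs place all messages in the same pattern. Large storage systems often choose the databases of each sub-message independently at random \cite{cidon}. The analysis of random placements with finitely many sub-messages was posed as an open direction in \cite[Sec.~VI]{woolsey}.

Earlier work covers the two extremes of the number $F$ of sub-messages. Wei \emph{et al.} \cite{wei} found the capacity when each database caches individual bits at random, a data center holds the library, and the message size tends to infinity. The law of large numbers then makes the patterns of all messages agree. The case $F=1$ is PIR with graph-based replication \cite{raviv,jia,sadeh,kong,ge}. There, Jia and Jafar \cite{jia} showed that the capacity is only $(t-1)/N$ when the storage sets cover the databases evenly and each holds a number of messages tending to infinity. The bound used in \cite{attia,wei} depends only on how many copies each bit has, so it cannot locate the transition between these extremes.

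For coded caching, Shanmugam \emph{et al.} \cite{shanmugam} showed that a random placement needs a number of packets exponential in the coding gain, if delivery uses clique covers. We find a similar obstruction in PIR. It holds for every single-round scheme, and for fixed $t$ it determines the limiting capacity exactly, outside narrow ranges of $F$.

\paragraph*{Our Contributions}
\begin{enumerate}
\item We prove an upper bound for every uncoded placement with $t$ copies per sub-message (Theorem~\ref{th:conv}). It replaces the number of copies by a measure of overlap between storage sets. It requires $K$ to be large in terms of $t$, and its error term does not depend on $N$ or $F$.
\item For sub-messages placed independently according to an arbitrary distribution, we match this bound up to a small additive error and a change in $F$ by a factor $O(\ln K)$ (Theorem~\ref{th:main}). Here $t$ is fixed, $K$ is large, and each storage set must contain a frequently drawn pair.
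\item For uniform placement, fixed $t$ and $N,K\to\infty$, the capacity is a staircase (Corollary~\ref{cor:stair}). For $2\le s<t$ it tends to $1-1/s$ throughout $N^s\ln K\ll F\ll N^{s+1}$. It tends to $0$ for $F\ll N^2$ and to $1-1/t$ for $F\gg N^t\ln K$. If $F=\lceil N^\gamma\rceil$ with $0<\gamma<2$, and $K\ge N^t$ is polynomial in $N$, its order is $\sqrt F/N$.
\item For all $2\le t<N$, we bound the capacity of placements that load all $t$-sets about evenly (Theorem~\ref{th:spread}). When $K>2t^2(1+\ln N)$, they need $F>\binom Nt/14$ to achieve (\ref{eq:sc}).
\end{enumerate}

\paragraph*{Notation Convention}
We write $[n]=\{1,\ldots,n\}$, $x^+=\max\{x,0\}$, and $a\ll b$ for $a/b\to0$. For integers $s\ge2$ we put $w_s=s/(s-1)$.

\section{Problem Formulation}
The library consists of messages $W_1,\ldots,W_K$ of $L$ bits, and all $KL$ bits are independent and uniform. Fix integers $2\le t<N$ and let $\mu=t/N$. Message $W_k$ is cut into $F$ equal sub-messages, indexed by $\Omega_k=\{k\}\times[F]$. Let $\Omega=\bigcup_k\Omega_k$, and let $W_T$ denote the sub-messages indexed by $T\subseteq\Omega$.

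A \emph{placement} assigns a set $\Nc_c\subseteq[N]$ of $t$ databases to each $c\in\Omega$. Database $n$ stores $Z_n=W_{\Zc_n}$, where $\Zc_n=\{c:n\in\Nc_c\}$. The placement is public.

To retrieve $W_k$, the user sends one round of queries $Q^{[k]}=(Q_n^{[k]})_{n\in[N]}$, independent of the messages, and receives answers $A^{[k]}=(A_n^{[k]})_{n\in[N]}$. We require
\begin{equation}
H(A_n^{[k]}|Z_n,Q_n^{[k]})=0,\qquad H(W_k|A^{[k]},Q^{[k]})=0. \label{eq:model}
\end{equation}
Privacy means that, for each $n$, the distribution of $(Q_n^{[k]},A_n^{[k]},W_\Omega)$ does not depend on $k$. Let $D$ be the expected number of downloaded bits. Answers are prefix-free given the query, so $D\ge\sum_nH(A_n^{[k]}|Q_n^{[k]})\ge L$.

The \emph{capacity} $C$ of a placement is the supremum of $L/D$ over all $L$ and all schemes. Thus $F$ restricts only the placement. A scheme may depend on the whole placement, subdivide the sub-messages, and be nonlinear.

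Let $\nu$ be a distribution on the $t$-subsets of $[N]$. In a \emph{$\nu$-random placement}, the $KF$ sets $\Nc_c$ are drawn independently from $\nu$, which makes $C$ a random variable. For $\Nc\sim\nu$, define
\begin{equation}
p_\nu(S)=\Pr(S\subseteq\Nc).
\end{equation}
For uniform $\nu$, each database stores $\mu KL$ bits in expectation. In that case, a set $S$ of size $s\le t$ has $p_\nu(S)=1/B_s$, where
\begin{equation}
B_s=\frac{\binom Ns}{\binom ts}=\prod_{m=t+1}^N\frac m{m-s}. \label{eq:B}
\end{equation}
For integer $s$ we have $B_s\ge\mu^{-s}$. We use the product to define $B_s$ for all real $s\in[1,t]$.

\section{The Proposed Scheme for Many Sub-Messages}
\label{sec:many}
The reduction of \cite{woolsey} from SC-PIR to FS-PIR needs groups of databases that hold equally many bits of every message. We create such groups by ignoring some copies. A similar step is used for coded caching in \cite{shanmugam}.

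\subsection{An Example with $N=7$ and $t=3$}
\label{sec:ex}
\subsubsection{Storage Placement Scheme}
Let $F=7$ and $L=21$. Each message is placed on the seven lines of a Fano plane whose points are the databases. Different messages may use different planes, as in Table~\ref{tab:fano}.

\begin{table}[h]
\centering
\caption{Storage Sets of Two Messages, $N=7$, $t=3$}
\label{tab:fano}
\begin{tabular}{|c|c|c|c|c|c|c|c|}
\hline
$f$&1&2&3&4&5&6&7\\ \hline
$W_1$&124&235&346&457&156&267&137\\
$W_2$&134&245&356&467&157&126&237\\ \hline
\end{tabular}
\end{table}

\subsubsection{PIR Scheme}
No triple appears in both rows, but every pair lies in exactly one triple of each row. Assign the three bits of each sub-message to the three pairs in its storage set. Every pair of databases now has exactly one bit of every message, and the user runs a two-database FS-PIR scheme on it.

\subsubsection{Achievable Rate}
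Each of the $21$ pairs sends two bits, so the rate is $1/2$ for any $K$. If all messages used the same plane, rate $2/3$ would be achievable.

\subsection{General Achievable Scheme}
\subsubsection{Splitting the Sub-Messages}
A \emph{splitting rule} $\beta$ assigns to each $\Nc$ in the support of $\nu$ a rational probability vector $\beta(\Nc,\cdot)$ on the sets $S\subseteq\Nc$ with $|S|\ge2$. A fraction $\beta(\Nc_c,S)$ of sub-message $c$ is assigned to $S$. Thus $S$ receives $X_{k,S}L/F$ bits of $W_k$, where
\[
X_{k,S}=\sum_{c\in\Omega_k}\beta(\Nc_c,S).
\]
We pad these $K$ strings with zeros to the length of the longest.

\subsubsection{PIR Scheme}
On each set $S$, of size $s$, we repeat the scheme of Shah, Rashmi and Ramchandran \cite{shah} on blocks of $s-1$ bits per message. The first database receives a uniform vector $\mathbf q\in\mathbb F_2^{K(s-1)}$. The $(j+1)$-th receives $\mathbf q$ with the coefficient of the $j$-th desired bit flipped. Each returns an inner product, and differences of the answers give the desired block. Every query is uniform, and each block uses fresh randomness, so the scheme is private. For suitably divisible $L$,
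\begin{equation}
\frac DL=\frac1F\sum_Sw_{|S|}\max_kX_{k,S}. \label{eq:cost}
\end{equation}

\subsubsection{Achievable Rate}
Let $\bar\beta_S$ and $\hat\beta_S$ be the mean and the maximum of $\beta(\Nc,S)$ for $\Nc\sim\nu$. Put
\[
R_\beta=\Big(\sum_S\bar\beta_Sw_{|S|}\Big)^{-1},\qquad M=\sum_S\hat\beta_S .
\]

\begin{theorem}
\label{th:ach}
If $\eta=\sqrt{M\ln(2K)/F}\le1$, then a $\nu$-random placement satisfies $\E[(R_\beta-C)^+]\le4\eta$.
\end{theorem}

\begin{IEEEproof}
Fix $S$ with $\hat\beta_S>0$ and let $\Delta_S=\max_k(X_{k,S}-F\bar\beta_S)^+$. Every random variable $V\in[0,1]$ satisfies
\[
\E e^{\eta(V-\E V)}\le e^{(e^\eta-1-\eta)\E V}\le e^{\eta^2\E V}.
\]
The ratio $X_{k,S}/\hat\beta_S$ is a sum of $F$ independent such variables. Jensen's inequality therefore gives
\[
e^{\eta\E\Delta_S/\hat\beta_S}\le1+Ke^{\eta^2F\bar\beta_S/\hat\beta_S}\le2Ke^{\eta^2F\bar\beta_S/\hat\beta_S}.
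\]
Hence $\E\Delta_S\le\hat\beta_S\ln(2K)/\eta+\eta F\bar\beta_S$, and $\sum_S\E\Delta_S\le2\eta F$.

By (\ref{eq:cost}) and $w_s\le2$, we have $D/L-1/R_\beta\le\frac2F\sum_S\Delta_S$. Both $L/D$ and $R_\beta$ are at most one, so the same quantity bounds $(R_\beta-L/D)^+$.
\end{IEEEproof}

For uniform $\nu$, splitting equally among all $s$-subsets gives $R_\beta=1-1/s$ and $M=B_s$. This rate is therefore approached once $F\gg B_s\ln(2K)$.

\section{The Proposed Scheme for Few Sub-Messages}
When $F\ll B_2$, most pairs of databases share no part of a given message, and the padding above dominates the download. We then let one answer serve many pairs.

\subsection{An Example with $N=3$ and $t=2$}
Three one-bit messages $b_1,b_2,b_3$ are stored on $\{1,2\}$, $\{2,3\}$ and $\{1,3\}$. To obtain $b_1$, the user draws uniform bits $q_1,q_2,q_3$ and asks the three databases for
\[
(q_1+1)b_1+q_3b_3,\qquad q_1b_1+q_2b_2,\qquad q_2b_2+q_3b_3 .
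\]
These answers add up to $b_1$. The download is three bits, while (\ref{eq:cost}) gives six. This is the binary form of the scheme of Raviv, Tamo and Yaakobi \cite{raviv}. We will run it on many small sets of databases.

\subsection{General Achievable Scheme}
\subsubsection{Choice of Pairs}
Designate one pair of databases inside each $\Nc_c$. Suppose that, within any one message, a pair is designated at most $u$ times and a database belongs to the pairs of at most $v$ sub-messages.

\subsubsection{PIR Scheme}
In a \emph{step} on a set $P\subseteq[N]$, each message $k$ contributes at most one bit $b_k$, taken from a sub-message whose pair lies in $P$. The user draws a fresh uniform bit $q_k$. Both databases of the pair receive $q_k$ as the coefficient of $b_k$, except that one receives $q_k+1$ if $W_k$ is desired. Each database in $P$ returns the sum of its terms. The sum of the answers is the bit contributed by the desired message, and each database sees only independent uniform coefficients.

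Fix a rational $p\in(0,1]$ and a suitably divisible integer $J$. Run $Jp^{|P|}(1-p)^{N-|P|}$ steps on each $P$, in parallel. Every message divides the steps on $P$ equally among its sub-messages whose pairs lie in $P$. This schedule does not depend on the request.

\subsubsection{Achievable Rate}
The scheme gives the following bound.

\begin{theorem}
\label{th:pairs}
For every placement and every such choice of pairs,
\[
C\ge\frac{\sqrt F}{N\,(1+u+2v/\sqrt F)}.
\]
\end{theorem}

\begin{IEEEproof}
The download is $JNp$. Let $P$ contain each database independently with probability $p$, and fix $c\in\Omega_k$. Given that the pair of $c$ lies in $P$, the expected number of sub-messages of $W_k$ whose pairs lie in $P$ is at most $a=u+2vp+Fp^2$. By convexity of $1/x$, sub-message $c$ receives at least $Jp^2/a$ steps. We may thus take $L=FJp^2/a$, which gives rate $Fp/(Na)$. Let $p\to F^{-1/2}$.
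\end{IEEEproof}

\section{Necessary Conditions to Achieve a Given Rate}
In this section the placement is deterministic and the scheme is arbitrary.

\subsection{A Basic Inequality}
For $T\subseteq\Omega$, define
\[
h_n(T)=H(A_n^{[k]}|W_{\Omega\setminus T},Q_n^{[k]}),\qquad h=\sum_nh_n .
\]
By privacy, $h_n$ does not depend on $k$. Conditioning on all of $Q^{[k]}$ leaves it unchanged, because the queries are independent of the messages. Moreover, $h_n(T)=h_n(T\cap\Zc_n)$, $h_n(\emptyset)=0$ and $h(\Omega)\le D$.

Write $h_n(V|T)=h_n(V\cup T)-h_n(T)$, and likewise for $h$. For $c\notin T$, independence of the sub-messages gives
\[
h_n(c|T)=I(W_c;A_n^{[k]},W_{\Omega\setminus(T\cup\{c\})}|Q_n^{[k]}).
\]
This is nonnegative and nonincreasing in $T$, so $h_n$ is monotone and submodular. In particular, $h_n(V|T)$ is nondecreasing and subadditive in $V$, and nonincreasing in $T$.

For an ordering $\sigma$ of the databases, let $T_n^\sigma$ be the set of $c\in T$ for which $n$ comes first among $\Nc_c$. The next lemma uses the familiar device of replacing answers by stored contents, as in \cite{attia}.

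\begin{lemma}
\label{lem:basic}
For all $T,U\subseteq\Omega$ and every ordering $\sigma$,
\begin{multline}
\frac{H(W_U)}K\le\sum_n\big[h_n(T)-h_n(T_n^\sigma)\big]\\
+\frac1K\sum_{c\in U}h(c|T)+\frac DK. \label{eq:basic}
\end{multline}
\end{lemma}

\begin{IEEEproof}
Fix $k$, drop the superscript $[k]$, and put $U_k=U\cap\Omega_k$ and $T'=T\setminus\Omega_k$. By (\ref{eq:model}) and independence,
\begin{align*}
H(W_{U_k})&=I(W_{U_k};A|W_{\Omega\setminus(T'\cup U_k)},Q)\\
&=H(A|W_{\Omega\setminus(T'\cup U_k)},Q)-H(A|W_{\Omega\setminus T'},Q).
\end{align*}
The first entropy is at most $h(T'\cup U_k)\le h(T)+\sum_{c\in U_k}h(c|T)$.

Expand the second entropy by the chain rule in the order $\sigma$. In the term of $A_n$, condition also on the contents of all earlier databases, which determine their answers. The sub-messages of database $n$ that remain unknown are those in $T_n^\sigma\setminus\Omega_k$. So the second entropy is at least $\sum_nh_n(T_n^\sigma\setminus\Omega_k)$.

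Finally, for any $V\subseteq\Omega$, submodularity gives
\[
\sum_k\big[h_n(V)-h_n(V\setminus\Omega_k)\big]\le h_n(V)\le h_n(\Omega).
\]
Apply this to $V=T_n^\sigma$ and average over $k$.
\end{IEEEproof}

\subsection{An Upper Bound for Every Placement}
Fix $y\in(0,1)$. For $c\in\Omega$ and $s\in[t]$, let
\begin{equation}
\Gamma_s(c)=\sum_{\substack{c'\ne c\\|\Nc_c\cap\Nc_{c'}|>s}}y^{-|\Nc_c\cap\Nc_{c'}|}. \label{eq:gamma}
\end{equation}
The \emph{overlap order} $s(c)$ is the least $s\in[t]$ with $\Gamma_s(c)\le K$. It exists because $\Gamma_t(c)=0$. Informally, far fewer than $K$ sub-messages share more than $s(c)$ databases with $c$. The theorem says that $c$ is about as costly to retrieve as if it had only $s(c)$ copies.

\begin{theorem}
\label{th:conv}
Let $K\ge y^{-t}$, and let $\alpha_s$ be the fraction of sub-messages with overlap order $s$. Then
\begin{equation}
(\alpha_1+\cdots+\alpha_s)\,C\le1-\frac1s+4y\quad\text{for all }s\in[t], \label{eq:conv1}
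\end{equation}
and
\begin{equation}
\Big(2\alpha_1+\sum_{s=2}^t\alpha_sw_s\Big)\,C\le1+8y. \label{eq:conv2}
\end{equation}
\end{theorem}

\begin{IEEEproof}
Let $Y$ contain each database independently with probability $y$, and define
\[
T_s(Y)=\{c:|\Nc_c\setminus Y|\le s\}.
\]
We first show that a typical $c$ adds little entropy beyond $T_{s(c)}(Y)$. We then pay for the answers of $Y$ in full, after which the sub-messages in $T_s(Y)$ have at most $s$ copies left.

\emph{Step 1.} We claim that, for every $n$,
\begin{equation}
\sum_c\E\,h_n\big(c\,|\,T_{s(c)}(Y)\big)\le2yK\,h_n(\Omega). \label{eq:claim}
\end{equation}
Only $c\in\Zc_n$ contribute. For such $c$, put $Y_c=Y\setminus\Nc_c$ and
\[
g(c)=h_n\big(c\,|\,T_{s(c)}(Y_c)\big)\ge h_n\big(c\,|\,T_{s(c)}(Y)\big).
\]
Call $c'\in\Zc_n\setminus\{c\}$ a \emph{rival} of $c$ if $|\Nc_c\cap\Nc_{c'}|>s(c)$ and $\Nc_{c'}\subseteq Y_c\cup\Nc_c$. Let $m(c)$ be the number of rivals. Then $\E m(c)\le y^t\Gamma_{s(c)}(c)\le y^tK$.

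Call $c\in\Zc_n$ \emph{active} if $\Nc_c\subseteq Y\cup\{n\}$. This event has probability $y^{t-1}$ and is independent of $Y_c$. List the active sub-messages in uniformly random order. The increments of $h_n$ along the list are nonnegative and sum to at most $h_n(\Omega)$.

If $c$ is active, then $Y_c\cup\Nc_c=Y\cup\{n\}$. Its rivals are therefore exactly the other active sub-messages that share more than $s(c)$ databases with it. Given $Y$, it precedes all of them with probability $1/(1+m(c))$. In that case every predecessor $c'$ satisfies
\[
|\Nc_{c'}\setminus Y_c|=|\Nc_{c'}\cap\Nc_c|\le s(c).
\]
All predecessors then lie in $T_{s(c)}(Y_c)$, so the increment of $c$ is at least $g(c)$. Consequently,
\[
h_n(\Omega)\ge y^{t-1}\sum_{c\in\Zc_n}\E\Big[\frac{g(c)}{1+m(c)}\Big].
\]
Both $g(c)$ and $1/(1+m(c))$ are nonincreasing functions of $Y_c$. Harris's inequality states that two nonincreasing functions of independent bits have nonnegative covariance \cite[Ch.~6]{alon}. With Jensen's inequality and $y^tK\ge1$, it gives
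\[
\E\Big[\frac{g(c)}{1+m(c)}\Big]\ge\frac{\E g(c)}{1+y^tK}\ge\frac{\E g(c)}{2y^tK}.
\]
This proves (\ref{eq:claim}).

\emph{Step 2.} Fix $Y$ and let $r(c)=|\Nc_c\setminus Y|$. Let $\sigma$ list $[N]\setminus Y$ in uniformly random order, followed by $Y$.

For $n\notin Y$, arrange $\Zc_n$ by nondecreasing $r(c)$, and let $x_n(c)$ be the increments of $h_n$ in this arrangement. By submodularity, $h_n(V)\ge\sum_{c\in V}x_n(c)$ for every $V\subseteq\Zc_n$. Equality holds for the initial segments $T_s(Y)\cap\Zc_n$. For $c\in\Zc_n$, database $n$ comes first among $\Nc_c$ with probability $1/r(c)$. Hence, for $T=T_s(Y)$,
\[
\E_\sigma\big[h_n(T)-h_n(T_n^\sigma)\big]\le\sum_{c\in T\cap\Zc_n}\Big(1-\frac1{r(c)}\Big)x_n(c).
\]
For $j\in[t]$ define
\[
d_j=\E\sum_{n\notin Y}\ \sum_{c\in\Zc_n:\,r(c)=j}x_n(c).
\]
These numbers are nonnegative and $\sum_jd_j\le D$.

\emph{Step 3.} Apply Lemma~\ref{lem:basic} with $T=T_s(Y)$, $U=\{c:s(c)\le s\}$ and this $\sigma$, and take expectations. The databases in $Y$ contribute at most $yD$ to the first sum. By (\ref{eq:claim}), the second term is at most $2yD$. The last term is at most $yD$. Thus
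\begin{equation}
(\alpha_1+\cdots+\alpha_s)L\le\sum_{j=1}^s\Big(1-\frac1j\Big)d_j+4yD. \label{eq:key}
\end{equation}
This implies (\ref{eq:conv1}).

For (\ref{eq:conv2}), multiply (\ref{eq:key}) by $w_s-w_{s+1}$ if $2\le s<t$ and by $w_t$ if $s=t$, and add. The multipliers are positive, and those with $s\ge j$ sum to $w_j$ for each $j\ge2$. Since $w_j(1-1/j)=1$ and $w_2=2$, the right side is at most $(1+8y)D$. The left side is $L(2\alpha_1+\sum_{s\ge2}\alpha_sw_s)$.
\end{IEEEproof}

The random list in Step 1 is borrowed from the proof of the Caro--Wei bound on independent sets \cite{alon}. For $F=1$ and a simple storage graph with $K\ge2$ edges, (\ref{eq:conv1}) gives $C\le4/\sqrt K$. This is the order of the bound for stars in \cite{sadeh}.

\subsection{Placements That Use All Storage Sets Evenly}
Call a placement \emph{spread} if no $t$-set is the storage set of more than $2KF/\binom Nt$ sub-messages. The coded caching placement of \cite{attia} is spread.

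For large $K$, so is the typical outcome of any uncoordinated random strategy. By this we mean that the messages are placed independently and each $\Nc_c$ is uniform, with arbitrary dependence inside a message. The load of a $t$-set, divided by $F$, is then a sum of independent $[0,1]$ variables with total mean $K/\binom Nt$. By the Chernoff bound, the placement fails to be spread with probability at most $\binom Nt\exp\big(-K/(3\binom Nt)\big)$.

\begin{theorem}
\label{th:spread}
Every spread placement has the following properties.
\begin{itemize}
\item[(1)] If $K\ge\mu^{-t}$, then for every integer $s\in[t-1]$,
\[
C\le1-\frac1s+4t\mu\,(2F)^{1/(s+1)}.
\]
\item[(2)] For every real $s\in[1,t]$,
\[
C\le\max\Big\{1-\frac1s,\ \frac{2tF}{sB_s}\Big\}+\frac1K.
\]
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(1) Let $y=t\mu(2F)^{1/(s+1)}$. We may assume $y<1$. Since $y\ge t\mu$, we have $K\ge y^{-t}$. A set of $i$ databases is contained in $\Nc_{c'}$ for at most $2KF/B_i\le2KF\mu^i$ indices $c'$. Hence
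\[
\Gamma_s(c)\le2KF\sum_{i>s}\binom ti\Big(\frac\mu y\Big)^i\le2KF\Big(\frac{t\mu}y\Big)^{s+1}=K,
\]
where we used $\binom ti\le t^i/i!$ and $\sum_{i\ge2}1/i!<1$. Every overlap order is thus at most $s$, and (\ref{eq:conv1}) applies.

(2) Let $\sigma$ be uniform and put $\Phi(T)=\E_\sigma\sum_nh_n(T_n^\sigma)$. Choose $T\subseteq\Omega$ to maximize $\Phi(T)-h(T)/s$. Comparison with the empty set gives $\Phi(T)\ge h(T)/s$. For every $V\subseteq\Omega$, submodularity and comparison with $T\cup V$ give
\begin{equation}
\E_\sigma\sum_nh_n(V_n^\sigma|T)\le\Phi(T\cup V)-\Phi(T)\le\frac{h(V|T)}s. \label{eq:ext}
\end{equation}

Let $\Omega[X]=\{c:\Nc_c\subseteq X\}$, and let $\varphi_m$ be the mean of $h(\Omega[X]|T)$ over the $m$-sets $X\subseteq[N]$. Apply (\ref{eq:ext}) to $V=\Omega[X]$ for a uniform $m$-set $X$.

Let $X_j$ consist of the last $j$ elements of $X$ in the order $\sigma$, and let $n$ be the first of them. The term of $n$ on the left of (\ref{eq:ext}) equals $h_n(\Omega[X_j]|T)$. Now $X_j$ is a uniform $j$-set, $n$ is uniform in it, and databases outside $X_j$ contribute nothing to $h(\Omega[X_j]|T)$. This term therefore has mean $\varphi_j/j$, and
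\[
G_m:=\sum_{j=1}^m\frac{\varphi_j}j\le\frac{\varphi_m}s.
\]
It follows that $G_{m-1}=G_m-\varphi_m/m\le(1-s/m)G_m$. Iterating from $m=N$ down to $t+1$ and using (\ref{eq:B}), we obtain
\[
\frac{\varphi_t}t\le G_t\le\frac{G_N}{B_s}\le\frac{h(\Omega|T)}{sB_s}.
\]
Since $h(c|T)\le h(\Omega[\Nc_c]|T)$ and the placement is spread, $\sum_ch(c|T)\le2KF\varphi_t$. Lemma~\ref{lem:basic} with $U=\Omega$, averaged over $\sigma$, now yields
\[
L\le\Big(1-\frac1s\Big)h(T)+\frac{2tF}{sB_s}\,h(\Omega|T)+\frac DK.
\]
The result follows from $h(T)+h(\Omega|T)\le D$.
\end{IEEEproof}

Part (2) remains informative when $t$ grows with $N$. For an integer $s\ge2$, a rate above $1-1/s+1/K$ requires $F>B_s/(2t)\ge\mu^{-s}/(2t)$. Section~\ref{sec:many} approaches $1-1/s$ with $F\gg B_s\ln(2K)$, so the same quantity $B_s$ governs both directions.

\begin{corollary}
\label{cor:cc}
Let $K>2t^2(1+\ln N)$. A spread placement with $F\le\binom Nt/14$ has $C<1-1/t$, and hence does not achieve the SC-PIR capacity (\ref{eq:sc}).
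\end{corollary}

\begin{IEEEproof}
Take $s=t-\xi$ with $\xi=1/(2+2\ln N)$. Then
\[
\frac{B_s}{B_t}=\prod_{j=1}^{N-t}\frac j{j+\xi}\ge e^{-\xi(1+\ln N)}=e^{-1/2},
\]
and $(s-1)/(2t)\ge1/8$. Since $e^{-1/2}/8>1/14$ and $B_t=\binom Nt$, we have $F\le(s-1)B_s/(2t)$. Part (2) gives
\[
C\le1-\frac1s+\frac1K\le1-\frac1t-\frac\xi{t^2}+\frac1K<1-\frac1t.
\]
\end{IEEEproof}

\section{The Capacity under Random Placement}
For $x>0$, let the \emph{core size} $\kappa_x(\Nc)$ be the largest size of a set $S\subseteq\Nc$ with $|S|\ge2$ and $p_\nu(S)\ge1/x$. If there is no such set, let $\kappa_x(\Nc)=1$. When $\kappa_x\ge2$ on the support of $\nu$, define
\begin{equation}
R_\nu(x)=\Big(\E_{\Nc\sim\nu}\Big[\frac{\kappa_x(\Nc)}{\kappa_x(\Nc)-1}\Big]\Big)^{-1}.
\end{equation}
This is the large-$K$ rate formula of \cite[Thm.~1]{woolsey}, with each storage set replaced by its largest frequently drawn subset.

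\begin{theorem}
\label{th:main}
Consider a $\nu$-random placement, with $N$, $F$ and $\nu$ arbitrary. Let $\delta\in(0,1)$ and $K\ge1/\delta$, and put
\[
F_-=\frac{\delta F}{2^t\ln(2K)},\qquad F_+=\frac F\delta,\qquad\tau=\delta^{1/(t+1)}.
\]
\begin{itemize}
\item[(1)] If $\kappa_{F_-}\ge2$ on the support of $\nu$, then
\[
\E[(R_\nu(F_-)-C)^+]\le4\sqrt\delta.
\]
\item[(2)] If $\kappa_{F_+}\ge2$ on the support of $\nu$, then
\[
\E[(C-R_\nu(F_+))^+]\le18\tau.
\]
\item[(3)] In all cases, $\Pr(\kappa_{F_+}(\Nc)=1)\cdot\E[C]\le10\tau$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
(1) Let $\beta$ assign each $\Nc$ entirely to one largest subset $S$ with $p_\nu(S)\ge1/F_-$. Then $R_\beta=R_\nu(F_-)$. Since $\sum_Sp_\nu(S)=2^t$, at most $2^tF_-$ sets are used. So $M\le2^tF_-$, and Theorem~\ref{th:ach} applies with $\eta\le\sqrt\delta$.

(2) and (3). Both are trivial if $\tau\ge1/2$. Otherwise let $y=2\tau$, so that $K\ge y^{-t}$. Condition on $\Nc_c$ and put $s=\kappa_{F_+}(\Nc_c)$. Every $S\subseteq\Nc_c$ with $|S|>s$ has $p_\nu(S)<\delta/F$. Therefore
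\begin{align*}
\E[\Gamma_s(c)|\Nc_c]&\le KF\sum_{S\subseteq\Nc_c,\,|S|>s}p_\nu(S)\,y^{-|S|}\\
&\le K\delta(2/y)^t=K\tau .
\end{align*}
By Markov's inequality, $s(c)>\kappa_{F_+}(\Nc_c)$ with probability at most $\tau$.

Let $\psi$ be a nonincreasing function on $[t]$ with values in an interval of length one. The average of $\psi(\kappa_{F_+}(\Nc_c))$ over $c\in\Omega$ has standard deviation at most $(KF)^{-1/2}\le\tau$. Together with the preceding bound, this gives
\begin{equation}
\E\Big[\Big(\E_\nu\psi(\kappa_{F_+})-\sum_s\alpha_s\psi(s)\Big)^+\Big]\le2\tau. \label{eq:psi}
\end{equation}

For (2), take $\psi(1)=2$ and $\psi(s)=w_s$ for $s\ge2$. Put $z=\sum_s\alpha_s\psi(s)\ge1$. By (\ref{eq:conv2}), $C\le1/z+16\tau$. Also $1/z-R_\nu(F_+)\le(1/R_\nu(F_+)-z)^+$, whose mean is at most $2\tau$ by (\ref{eq:psi}).

For (3), let $\psi$ be the indicator of $s=1$, and let $a=\Pr(\kappa_{F_+}=1)$. By (\ref{eq:conv1}), $\alpha_1C\le8\tau$. Hence $aC\le8\tau+(a-\alpha_1)^+$, and (\ref{eq:psi}) completes the proof.
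\end{IEEEproof}

\begin{corollary}
\label{cor:stair}
Let $\nu$ be uniform, fix $t\ge2$, and let $N,K\to\infty$.
\begin{itemize}
\item[(1)] Let $2\le s\le t$ be an integer and $F\gg N^s\ln K$. If $s<t$, assume also that $F\ll N^{s+1}$. Then $C\to1-1/s$ in probability.
\item[(2)] If $F\ll N^2$, then $C\to0$ in probability.
\item[(3)] Let $F=\lceil N^\gamma\rceil$ and $N^t\le K\le N^a$, with $\gamma\in(0,2)$ and $a$ fixed. Then $C=\Theta(\sqrt F/N)$ with probability tending to one. The implied constants depend on $t$, $\gamma$ and $a$.
\end{itemize}
In particular, if $\ln K=N^{o(1)}$ and $F=N^{\gamma+o(1)}$ for a non-integer $\gamma>1$, then
\[
C\to1-\frac1{\min\{t,\lfloor\gamma\rfloor\}}\quad\text{in probability.}
\]
\end{corollary}

\begin{IEEEproof}
For fixed $t$ we have $B_s=\Theta(N^s)$. In (1), let $\delta\to0$ so slowly that $K\ge1/\delta$, $F_-\ge B_s$ and, if $s<t$, $F_+<B_{s+1}$. Both core sizes in Theorem~\ref{th:main} then equal $s$. In (2), arrange $F_+<B_2$ and use Theorem~\ref{th:main}(3).

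In (3), the load of each $t$-set is binomial with mean at least $F$. The placement is therefore spread with probability at least $1-N^te^{-F/3}$. Theorem~\ref{th:spread}(1) with $s=1$ gives $C\le4t^2\sqrt{2F}/N$.

For the lower bound, designate a uniformly random pair in each $\Nc_c$. These pairs are independent and uniform on $[N]$. The probability that some message designates one pair at least $j$ times is at most $KN^2\big(F/\binom N2\big)^j$. This tends to zero for a large constant $j$, so we may take $u=O(1)$. The Chernoff bound and a union bound over messages and databases give $v=O(F/N+\ln N)=o(\sqrt F)$ with probability tending to one. Now apply Theorem~\ref{th:pairs}.
\end{IEEEproof}

Theorem~\ref{th:main} also evaluates structured random placements. In the following two examples, $t$ is fixed and $K\to\infty$.

First, let $\nu$ be uniform on the $N$ cyclic intervals of length $t$ used in \cite{woolsey}. Each interval has $p_\nu=1/N$, so $F\gg N\ln K$ already gives $C\to1-1/t$.

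Second, let $t=3$ and divide the databases into racks of size $\rho$, where $2\le\rho\le N/2$. Place two copies on a uniform pair within a rack, and the third uniformly outside that rack. The pair has probability $\Theta(1/(N\rho))$ and the triple has probability $\Theta(1/(N^2\rho))$. Hence $C\to1/2$ whenever $N\rho\ln K\ll F\ll N^2\rho$.

\section{Discussion and Future Work}
It was shown in \cite{woolsey} that SC-PIR does not need the coded caching placement. Our results identify what that saving depends on: the messages must be concentrated on a small common family of storage sets. If a large library is spread over all $t$-sets, the $\binom Nt$ sub-messages of \cite{attia} are necessary for capacity up to a factor of $14$. With three uniformly placed copies, large $K$ and $N^2\ln K\ll F\ll N^3$, the capacity tends to $1/2$. In that range the third copy is asymptotically useless for PIR, however the answers are coded.

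Rearranging the sub-messages within each message cannot avoid this loss. For example, extend Section~\ref{sec:ex} by placing each message on an independently and uniformly relabeled Steiner triple system on $[N]$. Splitting into pairs achieves rate $1/2$. For $K\ge N^4$, Theorem~\ref{th:spread}(1) gives $C\le1/2+O(N^{-1/3})$ with probability tending to one.

Three questions remain open. First, we have not determined the capacity in the transition ranges, where $F$ lies between the orders $N^s$ and $N^s\ln K$, or the constant in the square-root law. Second, Theorem~\ref{th:conv} needs $K$ to be exponential in $t$, and a placement can be spread only if $2KF\ge\binom Nt$. We do not know whether better alignment is possible when $t$ is proportional to $N$ and both $K$ and $F$ are polynomial in $N$. Third, our bounds assume one round of queries and no collusion, and it would be useful to know how the staircase changes without these assumptions.

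\end{document}
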